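# On strong convergence for split common fixed point problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** split common fixed point problem; Halpern iteration; quasi-nonexpansive operator; strong convergence

## Abstract

Kraikaew and Saejung proved that a Halpern-type iteration converges strongly to the nearest solution of a consistent split common fixed point problem in real Hilbert spaces. They assume that one operator $U$ is strongly quasi-nonexpansive, that the other operator $T$ is quasi-nonexpansive, and that $I-U$ and $I-T$ are demiclosed at zero. The step size is less than $1/\|A\|^2$, where $A$ is the linking operator, and the anchor weights tend to zero with divergent sum. We give a short, self-contained proof under the same hypotheses. It needs no preliminary bound on the iterates, no variational inequality for the projection and no case analysis on the monotonicity of the error. It quotes no convergence theorem and no lemma on real sequences.

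## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and put $L=\|A^*A\|$. The *split feasibility problem* of Censor and Elfving [6] asks for a point of a closed convex set $C\subset\mathcal H_1$ that $A$ maps into a closed convex set $Q\subset\mathcal H_2$. Byrne's $CQ$ algorithm [4] approaches it by iterating $P_C(I+\gamma A^*(P_Q-I)A)$.

Replacing the two projections by operators $U:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$ leads to the *split common fixed point problem* (SCFP), whose solution set is

$$\Gamma:=\{x\in \operatorname{Fix}(U): Ax\in\operatorname{Fix}(T)\}.$$

Censor and Segal [7] treated directed operators in finite dimensions. Moudafi [13] obtained weak convergence of a relaxed scheme for quasi-nonexpansive operators. Kraikaew and Saejung then obtained strong convergence by adding an anchor in the manner of Halpern [9].

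**Theorem 1.1** ([11, Theorem 3.2]). *Let $U$ be strongly quasi-nonexpansive and $T$ quasi-nonexpansive, with $I-U$ and $I-T$ demiclosed at zero and $\Gamma\neq\emptyset$. Let $\gamma\in\,]0,1/L[$, and let $\{\alpha_n\}\subset\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then, for every $x_0\in\mathcal H_1$, the iterates*

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)U\big(x_n+\gamma A^*(T-I)Ax_n\big)$$

*converge strongly to $P_\Gamma x_0$.*

The proof in [11] shows that the composite operator $U(I+\gamma A^*(T-I)A)$ has fixed point set $\Gamma$ and inherits strong quasi-nonexpansiveness and demiclosedness. It then takes the convergence itself from a theorem of Saejung [14]. Related algorithms for the SCFP appear in [3,16].

The difficulty in such theorems is that the distance from $x_n$ to the solution need not decrease. The usual remedy is to prove boundedness and then use a lemma that selects suitable indices. Examples are Maingé's lemma [12], the lemma of Saejung and Yotkaew [15] and, in recent finite-dimensional work, [1, Lemma 3.1]. The shortest earlier proof we know of the convergence theorem behind Theorem 1.1 is that of Khatibzadeh and Mohebbi [10, Theorem 2.3]. It is set in Hadamard spaces and relies on the lemma of [15].

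We prove Theorem 1.1 directly, by estimating the single quantity $e_n$ defined in (3) below. Two ideas in the argument are borrowed.

- We use the convex combination identity and lower semicontinuity of the distance to the anchor, in place of the variational inequality for $P_\Gamma$. This is done in [10].
- We keep a residual divided by $\alpha_n$ inside the error term. This is a known way to avoid a case analysis, which we recall from work on split problems such as that of Wang and Xu [16], without asserting where it originated. A quantity of this kind also appears in [8, (3.4)].

Our contribution is to combine them so that $e_n$ is a sum of two *nonnegative* terms. One upper bound on $e_n$ then gives compactness, vanishing residuals and the comparison with the nearest solution. Both the boundedness step and the index-selection lemma become unnecessary.

## 2. Definitions and preliminaries

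We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The point of a nonempty closed convex set $C$ nearest to $u$ is denoted by $P_Cu$.

**Definition 2.1.** Let $S$ be an operator on a real Hilbert space $\mathcal H$, and let $\operatorname{Fix}(S)=\{x:Sx=x\}$.

- $S$ is *quasi-nonexpansive* if $\operatorname{Fix}(S)\ne\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for all $x\in\mathcal H$ and $q\in\operatorname{Fix}(S)$.
- $S$ is *strongly quasi-nonexpansive* if, in addition, $v_n-Sv_n\to0$ for every bounded sequence $\{v_n\}$ such that $\|v_n-q\|-\|Sv_n-q\|\to0$ for some $q\in\operatorname{Fix}(S)$.
- $I-S$ is *demiclosed at zero* if $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$ imply $Sv=v$.

If $S$ is quasi-nonexpansive, then

$$\operatorname{Fix}(S)=\bigcap_{x\in\mathcal H}\{q:\|Sx-q\|\le\|x-q\|\},$$

where the inclusion $\supset$ follows by taking $x=q$. Each set on the right is a closed half-space or all of $\mathcal H$. Hence $\Gamma$ is closed and convex when $U$ and $T$ are quasi-nonexpansive, and $P_\Gamma$ is defined once $\Gamma\neq\emptyset$.

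We use the following textbook facts [2]. Bounded sequences have weakly convergent subsequences, the norm is weakly lower semicontinuous, $A$ preserves weak convergence, and $\|A^*\|^2=L$. Finally, for vectors $a,b$ and a real number $\alpha$,

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{1}$$

## 3. Main results

### 3.1. The split common fixed point problem

An arbitrary anchor $u$ costs nothing extra, so we allow one. Theorem 1.1 is the case $u=x_0$.

**Theorem 3.1.** *Let $U:\mathcal H_1\to\mathcal H_1$ be strongly quasi-nonexpansive and $T:\mathcal H_2\to\mathcal H_2$ quasi-nonexpansive. Assume that $I-U$ and $I-T$ are demiclosed at zero and that $\Gamma\ne\emptyset$. Given $u,x_0\in\mathcal H_1$, define*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)U\big(x_n+\gamma A^*(T-I)Ax_n\big), \tag{2}$$

*where*

- (a) *$\gamma>0$ and $\gamma L<1$;*
- (b) *$\{\alpha_n\}\subset\,]0,1[$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

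*Then $x_n\to P_\Gamma u$.*

Throughout this subsection these hypotheses are in force. Put

$$p=P_\Gamma u,\qquad r_n=(T-I)Ax_n,\qquad y_n=x_n+\gamma A^*r_n,\qquad z_n=Uy_n,$$

so that $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$. Define

$$\delta_n=\|x_n-p\|^2-\|z_n-p\|^2,\qquad e_n=\|z_n-u\|^2+\frac{\delta_n}{\alpha_n}. \tag{3}$$

The first lemma is the standard one-step estimate (compare [11, Corollary 3.4]).

**Lemma 3.2.** $\ \delta_n\ge\gamma(1-\gamma L)\|r_n\|^2+\big(\|y_n-p\|-\|z_n-p\|\big)^2\ge0.$

**Proof.** Since $Ap\in\operatorname{Fix}(T)$, we have $\|(Ax_n-Ap)+r_n\|\le\|Ax_n-Ap\|$. Squaring gives $2\langle Ax_n-Ap,r_n\rangle\le-\|r_n\|^2$, so

$$\|x_n-p\|^2-\|y_n-p\|^2=-2\gamma\langle Ax_n-Ap,r_n\rangle-\gamma^2\|A^*r_n\|^2\ge\gamma(1-\gamma L)\|r_n\|^2 .$$

Since $p\in\operatorname{Fix}(U)$, we have $\|z_n-p\|\le\|y_n-p\|$, so

$$\|y_n-p\|^2-\|z_n-p\|^2\ge\big(\|y_n-p\|-\|z_n-p\|\big)^2.$$

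Add the two inequalities. $\square$

**Lemma 3.3.** $\ \liminf_n e_n\ge\|u-p\|^2.$

**Proof.** We may assume that $e:=\liminf_n e_n$ is finite. Work along a subsequence on which $e_n\to e$. Both terms of $e_n$ are nonnegative, so $\{z_n\}$ is bounded and $0\le\delta_n\le\alpha_ne_n\to0$. Thinning the subsequence, we may assume that $z_n\rightharpoonup z$.

By Lemma 3.2, $r_n\to0$ and $\|y_n-p\|-\|z_n-p\|\to0$. In particular $\{y_n\}$ is bounded, so strong quasi-nonexpansiveness of $U$ gives $y_n-z_n\to0$. Also $y_n-x_n=\gamma A^*r_n\to0$. Thus

$$y_n\rightharpoonup z,\quad (I-U)y_n\to0,\qquad Ax_n\rightharpoonup Az,\quad (I-T)Ax_n\to0 .$$

By demiclosedness, $z\in\Gamma$. Since $p$ is the point of $\Gamma$ nearest to $u$,

$$\|u-p\|^2\le\|u-z\|^2\le\liminf\|u-z_n\|^2\le e. \qquad\square$$

**Proof of Theorem 3.1.** Apply (1) with $a=u-p$ and $b=z_n-p$. By (3), this gives the identity

$$\|x_{n+1}-p\|^2=(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big[\|u-p\|^2-(1-\alpha_n)e_n\big]. \tag{4}$$

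Let $\varepsilon>0$. By Lemma 3.3 and $\alpha_n\to0$, the bracket is at most $\varepsilon$ for all $n$ from some $N$ on. For these $n$,

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. $\square$

### 3.2. Comparison with earlier proofs

**Remark 3.4.**

1. The argument of [10] discards $\delta_n$ from the recursion (4). It must then prove boundedness, select subsequences through the lemma of [15], and recover $\delta_n\to0$ along them by a separate computation. Keeping $\delta_n$ replaces all three steps by the inequalities $\|z_n-u\|^2\le e_n$ and $\delta_n\le\alpha_ne_n$.

2. In the form known to us, division by $\alpha_n$ is combined with an inner product such as $\langle u-p,x_{n+1}-p\rangle$. That term has no sign, so the iterates are first shown to be bounded, and the variational inequality for the projection is needed at the end. Our proof uses only the fact that $p$ minimizes the distance to $u$. The last display of the proof is the elementary case of Xu's lemma [17], written out in full.

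3. The convergence theorem quoted in [11, Theorem 3.1] is not assumed here, and the same proof establishes it. Let $C$ be closed and convex, let $U:C\to C$ be strongly quasi-nonexpansive with $I-U$ demiclosed at zero, and take $u,x_0\in C$ and $T=I$. Then $r_n=0$, and all iterates and their weak limits lie in $C$. Under (b), the argument gives $x_n\to P_{\operatorname{Fix}(U)}u$.

## 4. An application to the split common null point problem

Let $B_1$ and $B_2$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$. The *split common null point problem* asks for a point of

$$\Omega:=\{x: 0\in B_1x,\ 0\in B_2(Ax)\}.$$

For this problem, the result of Byrne, Censor, Gibali and Reich [5] permits step sizes up to $2/L$. In [11, Remark 4.5] this range is reached by sharpening an estimate inside the proof. The usual passage to the reflected resolvent obtains it from Theorem 3.1 as stated. Write $J^B_\lambda=(I+\lambda B)^{-1}$.

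**Corollary 4.1** (cf. [5] and [11, Corollary 4.4]). *Suppose that $\Omega\neq\emptyset$, that $\lambda,\mu,\gamma>0$ with $\gamma L<2$, and that $\{\alpha_n\}$ satisfies* (b). *Then, for all $u,x_0\in\mathcal H_1$, the iterates*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\mu^{B_2}-I)Ax_n\big)$$

*converge strongly to $P_\Omega u$.*

**Proof.** We use three standard facts from [2].

- The resolvent of a maximal monotone operator is everywhere defined and firmly nonexpansive, and its fixed points are the zeros of the operator.
- If $J$ is firmly nonexpansive, then $2J-I$ is nonexpansive.
- If $S$ is nonexpansive, then $I-S$ is demiclosed at zero.

Take $U=J_\lambda^{B_1}$ and $T=2J_\mu^{B_2}-I$. Both are nonexpansive, and $\Gamma=\Omega$. For $q\in\operatorname{Fix}(U)$, firm nonexpansiveness gives

$$\|x-Ux\|^2\le\|x-q\|^2-\|Ux-q\|^2,$$

so $U$ is strongly quasi-nonexpansive. Since $\gamma(J_\mu^{B_2}-I)=\frac\gamma2(T-I)$, Theorem 3.1 applies with step size $\gamma/2$. $\square$
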